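# The curl of the smoothing gain determines how many readout neurons a bidirectional recurrent network needs

Claude

*Autonomous unpublished manuscript*

**Keywords:** State-space model; Bidirectional recurrent neural networks; Two-filter smoother; Helmholtz decomposition; Approximation lower bounds

## Abstract

A bidirectional recurrent neural network (BRNN) processes past and future observations separately and combines them only in its readout. We determine how many nonlinear neurons this readout needs for smoothing when the two recursions are unrestricted. Consider an observable nonlinear state-space model with noise of size $\varepsilon$ and a target with $k$ components. With a linear readout and $r$ additional neurons, the least mean-squared distance to the optimal smoother is $\varepsilon^2(\lambda_{r+1}+\dots+\lambda_k)+o(\varepsilon^2)$. Here the $\lambda_i$ are the eigenvalues of the Gram matrix of the non-gradient part of the two-filter gain. The formula holds for every non-affine Lipschitz activation. With bounded weights the activations separate: $n$ ReLU neurons always suffice for an $n$-dimensional state, whereas smooth activations can require more than $n^2/4$. We also prove that adding a backward network to a frozen optimal filter asymptotically recovers none of the benefit of smoothing. The results are illustrated on a cubic sensor.

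## 1. Introduction

Recurrent networks are used as state estimators, either alone (Andrieu et al., 2026; Bishop & Bonilla, 2022; Chen et al., 2023) or within classical smoothers (Ni et al., 2022). Tao et al. (2026) proved that BRNNs (Schuster & Paliwal, 1997) approximate the optimal smoother on a finite horizon. Their theorem joins the two directions by a nonlinear readout of unspecified width. The smoother they propose to train, their Eqs. (25)–(26), instead adds a linear function of the backward state to a fixed filter. This raises a question that universal approximation does not address: *how much nonlinearity is needed where the two directions meet?*

In this work we answer the question to leading order in the noise. We consider the state-space model (SSM)

$$
x_s=f(x_{s-1})+\varepsilon w_s,\qquad y_s=h(x_s)+\varepsilon v_s,\qquad s=1,\dots,T, \tag{1}
$$

where $x_s\in\mathbb R^n$, $y_s\in\mathbb R^m$ and $0<\varepsilon\le1$. The variables $x_0$, $w_s\sim\mathcal N(0,Q)$ and $v_s\sim\mathcal N(0,R)$ are independent, and $Q,R\succ0$.

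The two-filter formula of Fraser and Potter (1969) combines a forward estimate $a$ and a backward estimate $b$ into $a+K(b-a)$. In a nonlinear model the gain $K$ varies with the state. A sum $F(a)+G(b)$ applies the gain $DG$, which is a Jacobian, and $K$ need not be one. We show that no measurable processing of the two records overcomes this obstruction, and we compute its cost.

Integrability obstructions are known in other settings. Li and McCullagh (1994) project quasi-scores onto conservative estimating functions, and Filom et al. (2020) derive differential constraints on functions computed exactly by networks. Liu and Ihler (2014) study the second-order information lost in combining local estimators, and Arefin et al. (2026) count gated units by tensor rank. Our lower bound extends the weighted van Trees inequality (Gill & Levit, 1995) by a divergence-free test field. Our upper bound borrows the oscillations of convex integration (Gromov, 1986) and is close in spirit to the Lusin theorem for gradients (Alberti, 1991). We know of no earlier lower bound on the readout of a bidirectional smoother.

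The contributions are as follows.

- We find the exact leading-order error for every number of readout neurons. It depends on whether both directions read the current observation.
- With bounded weights, we characterize the number of neurons needed for ReLU and for smooth activations. For state estimation the worst cases are at most $n$ and of order $n^2$, respectively.
- For injective $f$ and $h$, we show that a frozen optimal filter with an additive backward correction is suboptimal at every noise level. For small noise it is asymptotically no better than the filter.

Section 2 introduces the gain, and Section 3 defines the readouts. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

**Notations:** $D$ denotes the Jacobian, $f^j$ the $j$th iterate, and $|u|_M^2=u^\top Mu$. The curl of a field $\alpha$ is the skew matrix $(\partial_i\alpha_j-\partial_j\alpha_i)$, identified with a two-form. Limits are taken as $\varepsilon\to0$ with $T$ fixed.

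## 2. Preliminaries

This section states the assumptions and describes the small-noise smoother.

### 2.1. Filtering and smoothing

Fix $1\le t<T$ and a target $\varphi:\mathbb R^n\to\mathbb R^k$. The filter and the smoother are $\hat\varphi_{t|t}=\mathbb E[\varphi(x_t)\mid y_{1:t}]$ and $\hat\varphi_t=\mathbb E[\varphi(x_t)\mid y_{1:T}]$. Every square-integrable estimator $\beta=\beta(y_{1:T})$ satisfies

$$
\mathbb E|\beta-\varphi(x_t)|^2=\mathbb E|\hat\varphi_t-\varphi(x_t)|^2+\mathbb E|\beta-\hat\varphi_t|^2. \tag{2}
$$

The following assumptions hold throughout, except in Theorem 4.3(a).

**Assumption 2.1.** The map $f$ is a diffeomorphism. The maps $f,f^{-1},h,\varphi$ are smooth, and their derivatives grow at most polynomially. The density $p_0$ of $x_0$ is smooth and positive on the closure of a bounded smooth domain $\Omega_0$, and vanishes elsewhere.

Let $z=f^t(x_0)$ be the noise-free state, and let $p$ be its density on $\Omega=f^t(\Omega_0)$. Integrals against $p$ are over $\Omega$.

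**Assumption 2.2.** The maps $O_f(x)=(h(f^{s-t}x))_{1\le s\le t}$ and $O_b(x)=(h(f^{s-t}x))_{t<s\le T}$ are injective on $\bar\Omega$ and have injective Jacobians there.

### 2.2. The two-filter gain

Solving (1) in both directions from time $t$ gives

$$
y_{1:t}=\mathcal O_f(x_t,\varepsilon\nu_f),\qquad y_{t+1:T}=\mathcal O_b(x_t,\varepsilon\nu_b),
$$

where $\nu_f=(w_{2:t},v_{1:t})$ and $\nu_b=(w_{t+1:T},v_{t+1:T})$. For $*\in\{f,b\}$ we have $\mathcal O_*(x,0)=O_*(x)$. Let $\Sigma_*(x)\succ0$ be the covariance of $D_\nu\mathcal O_*(x,0)\nu_*$, and set

$$
J_*=DO_*^\top\Sigma_*^{-1}DO_*.
$$

Near $\bar\Omega$, define

$$
P_*=J_*^{-1},\qquad S=P_f+P_b,\qquad P=(J_f+J_b)^{-1},\qquad K=PJ_b=P_fS^{-1}.
$$

The information matrices have a least-squares description. For $\bar x_s=f^{s-t}(x)$ and $V=(V_0,\dots,V_T)$, put

$$
\ell_s(V)=|V_s-Df(\bar x_{s-1})V_{s-1}|^2_{Q^{-1}}+|Dh(\bar x_s)V_s|^2_{R^{-1}}.
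$$

Then

$$
\xi^\top J_f(x)\xi=\min_{V_t=\xi}\sum_{s=1}^t\ell_s(V),\qquad
\xi^\top J_b(x)\xi=\min_{V_t=\xi}\sum_{s=t+1}^T\ell_s(V). \tag{3}
$$

Indeed, each side is the least squared Mahalanobis norm of a noise perturbation that cancels, to first order, the effect on the observations of moving $x_t$ by $\xi$. The minimizers are unique, linear in $\xi$ and smooth in $x$.

Let $\mathcal H=L^2(\Omega;\mathbb R^n)$, with inner product $\langle\alpha,\alpha'\rangle=\int\alpha^\top S\alpha'\,p$ and norm $\|\cdot\|$. For a scalar target $\psi=c^\top\varphi$, put

$$
\gamma_\psi=K^\top\nabla\psi,\qquad e(\psi)=\int\nabla\psi^\top P\nabla\psi\;p.
$$

**Lemma 2.1 (Local Estimates).** There are smooth, compactly supported functions $a=a(y_{1:t})$ and $b=b(y_{t+1:T})$, not depending on $\varepsilon$, such that

$$
\varepsilon^{-1}(a-x_t)\to N_a,\qquad \varepsilon^{-1}(b-x_t)\to N_b
$$

almost surely and in every $L^q$ with $q<\infty$. Given $z$, the limits are independent, with laws $\mathcal N(0,P_f(z))$ and $\mathcal N(0,P_b(z))$.

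See Appendix A.1. We say that a scalar correction $C^\varepsilon$ *has gain* $\alpha\in\mathcal H$ if $\varepsilon^{-1}C^\varepsilon\to\alpha(z)^\top(N_b-N_a)$ in $L^2$. In that case, completing the square gives

$$
\varepsilon^{-2}\mathbb E|\psi(a)+C^\varepsilon-\psi(x_t)|^2\to\int\big(|\nabla\psi-\alpha|_{P_f}^2+|\alpha|_{P_b}^2\big)p=e(\psi)+\|\alpha-\gamma_\psi\|^2. \tag{4}
$$

## 3. BRNN-based smoothers and their readouts

The forward state of a BRNN is a function of $Y^-=y_{1:t}$. The backward state is a function of a record $Y^+$, for which there are two conventions.

- In the **disjoint** convention, $Y^+=y_{t+1:T}$, as in Eq. (6) of Tao et al. (2026).
- In the **shared** convention, $Y^+=y_{t:T}$, as in their Definition 2.3.

We treat both. The activation $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and not affine.

**Definition 3.1 (Readouts).** A *readout with $r$ neurons* is an estimator

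$$
\beta=F_0(Y^-)+G_0(Y^+)+\sum_{j=1}^r\mu_j\,\sigma\big(F_j(Y^-)+G_j(Y^+)\big), \tag{5}
$$

where $\mu_j\in\mathbb R^k$, and the $F_j,G_j$ are arbitrary square-integrable functions, scalar for $j\ge1$. It is *additive* if $r=0$. Let $\Delta_r(\varepsilon)$ be the infimum of $\mathbb E|\beta-\hat\varphi_t|^2$ over (5).

A layer of $r$ neurons applied to the concatenated hidden states, with or without a linear bypass, has the form (5). The hidden dimensions and the recurrent cells are unrestricted, and everything may depend on $\varepsilon$.

**Remark 3.1.** For ReLU, finite BRNNs with a linear bypass have the same infimum. Since $u=\sigma(u)-\sigma(-u)$, each recursion can store its observations in a shift register. Further state coordinates can evaluate any one-hidden-layer network of the stored values. Such networks are dense in $L^2$ of any finite measure (Hornik, 1991), and (5) is $L^2$-continuous in the $F_j,G_j$.

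**Definition 3.2.** A family $\beta^\varepsilon$ of readouts is *efficient* if $\mathbb E|\beta^\varepsilon-\hat\varphi_t|^2=o(\varepsilon^2)$. It has *bounded weights* if, for $1\le j\le r$, the vectors $\mu_j$ and the Lipschitz constants of $F_j,G_j$ are bounded uniformly in $\varepsilon$.

## 4. Readout approximation and error analysis

We first compute the limit of $\varepsilon^{-2}\Delta_r$. We then consider bounded weights and frozen filters.

### 4.1. Exact error with $r$ neurons

Define a subspace of $\mathcal H$ by

$$
\mathcal G=\overline{\{\nabla u\}}\quad\text{(disjoint)},\qquad
\mathcal G=\overline{\{\nabla u+Dh^\top\rho\}}\quad\text{(shared)},
$$

where $u:\mathbb R^n\to\mathbb R$ and $\rho:\mathbb R^n\to\mathbb R^m$ range over smooth functions. Let $\Pi$ be the orthogonal projection onto $\mathcal G^\perp$.

Call $\zeta\in\mathcal H$ a *circulation* if $\int\zeta^\top\alpha\,p=0$ for all $\alpha\in\mathcal G$. Thus $p\zeta$ is weakly divergence-free with no boundary flux. In the shared convention, also $Dh\,\zeta=0$ almost everywhere. Each circulation yields a random variable orthogonal to every additive readout.

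**Lemma 4.1 (Circulation Bound).** We have $\varepsilon^{-2}\mathbb E|\hat\psi_t-\psi(x_t)|^2\to e(\psi)$. Moreover, to each circulation $\zeta$ one can associate variables $Z_\zeta=Z_\zeta^\varepsilon$, bounded in $L^2$, with the following properties.

(i) $\mathbb E[Z_\zeta\mid x_{0:t},y_{1:t}]=0$, and $\mathbb E[Z_\zeta G(Y^+)]=0$ for every square-integrable $G$.

(ii) Let $g$ be bounded, let $G$ have polynomial growth, and put $\bar G(x)=\mathbb E[G(Y^+)\mid x_t=x]$. Then

$$
\mathbb E[Z_\zeta\,g(x_t)G(Y^+)]=-\varepsilon\int g\,\zeta^\top\nabla\bar G\;p.
$$

(iii) Let $\alpha\in\mathcal H$. Suppose that, along a sequence $\varepsilon\to0$, scalar estimators satisfy $\varepsilon^{-1}\mathbb E[Z_\zeta\beta^\varepsilon]\to-\int\zeta^\top\alpha\,p$ for every circulation $\zeta$. Then

$$
\liminf\varepsilon^{-2}\mathbb E|\beta^\varepsilon-\hat\psi_t|^2\ge\|\Pi(\gamma_\psi-\alpha)\|^2.
$$

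The proof is in Appendix A.2. In the other direction, one neuron approximates any gain, whatever the state dimension.

**Lemma 4.2 (One Neuron).** Let $\gamma$ be a continuous field on $\bar\Omega$, and let $\delta>0$. There is a scalar readout with one neuron, independent of $\varepsilon$, whose gain $\alpha$ satisfies $\|\alpha-\gamma\|<\delta$. Its output weight depends only on $\sigma$. For ReLU, the Lipschitz constants of $F_1,G_1$ can be bounded independently of $\delta$.

The construction is in Appendix A.3. Write $\gamma_i=\gamma_{\varphi_i}$, and define

$$
H=\big(\langle\Pi\gamma_i,\Pi\gamma_j\rangle\big)_{i,j=1}^k,
$$

with eigenvalues $\lambda_1\ge\dots\ge\lambda_k\ge0$.

**Theorem 4.1 (Exact Readout Error).** In either convention, for every $r\ge0$,

$$
\lim_{\varepsilon\to0}\varepsilon^{-2}\Delta_r(\varepsilon)=\sum_{i>r}\lambda_i.
$$

In particular, an efficient family with $r$ neurons exists if and only if $r\ge\operatorname{rank}H$.

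The proof is in Appendix A.4. By Lemma 4.1, a nonzero loss has the same order as the error of the optimal smoother itself.

**Remark 4.1.** In the disjoint convention, elements of $\mathcal G$ have zero distributional curl. If $\Omega$ is simply connected, every curl-free field smooth on $\bar\Omega$ belongs to $\mathcal G$. In that case

$$
\ker H=\{c:\operatorname{curl}(K^\top D\varphi^\top c)=0\text{ on }\Omega\}.
$$

Addition is therefore efficient for scalar states, however nonlinear the model, and for linear models with linear targets.

In the shared convention, $\mathcal G=\mathcal H$ whenever $Dh$ is injective on $\bar\Omega$. For such sensors, one shared observation removes the entire leading-order loss. Proposition 5.2 shows that this can fail for other sensors.

### 4.2. Bounded weights

The construction in Lemma 4.2 switches rapidly between two slopes of $\sigma$. ReLU can do this with bounded weights. For smooth activations the question becomes a version of Pfaff's problem on normal forms of one-forms.

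**Definition 4.1.** The *Clebsch number* $r_C$ is the least $r$ for which there are vectors $\mu_j\in\mathbb R^k$ and Lipschitz functions $g_j,q_j$ such that

$$
\gamma_i-\sum_{j=1}^r(\mu_j)_i\,g_j\nabla q_j\in\mathcal G,\qquad i=1,\dots,k. \tag{6}
$$

**Theorem 4.2 (Dependence on the Activation).** The least number of neurons in an efficient family with bounded weights is

(a) $\operatorname{rank}H$, if $\sigma$ is ReLU;

(b) $r_C$, if $\sigma\in C^2$ has bounded second derivative.

Always $r_C\le k(n-1)$. If $k=1$ and the convention is disjoint, then

$$
r_C\ge\tfrac12\max_{x\in\Omega}\operatorname{rank}\operatorname{curl}\gamma_1(x).
$$

Equality holds if the curl has constant rank near a point and $\Omega$ is a sufficiently small neighborhood of that point.

Part (b) covers tanh, logistic, softplus and GELU activations. The proof is in Appendix A.5.

### 4.3. Correcting a frozen filter

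With an exact filter, the architecture in Eqs. (25)–(26) of Tao et al. (2026) produces estimators of the form

$$
\beta=\hat\varphi_{t|t}+G(y_{t+1:T}). \tag{7}
$$

**Theorem 4.3 (Frozen Filter).**

(a) Let $f,h$ be continuous and injective. Let $\varphi$ be continuous and nonconstant, with $\varphi(x_t)\in L^2$. For any law of $x_0$ and any $\varepsilon>0$, the infimum of $\mathbb E|\beta-\hat\varphi_t|^2$ over (7) is positive.

(b) Under Assumptions 2.1–2.2, the best estimator (7) lowers the mean-squared error of the filter by $o(\varepsilon^2)$. The optimal smoother lowers it by $\varepsilon^2\sum_i\|\gamma_i\|^2+o(\varepsilon^2)$.

The proof is in Appendix A.6. Thus, even when $H=0$, the forward branch must be allowed to differ from the filter. The theorem does not cover stacked networks in which one direction reads the states of the other.

## 5. Examples

This section evaluates the neuron counts analytically.

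### 5.1. Cubic sensor

Tao et al. (2026) test their smoother on the three-dimensional model

$$
f(x)=Mx+\kappa\cos x,\qquad h(x)=x^3,\qquad Q=R=\tfrac12I.
$$

The functions act componentwise, $\kappa=0.05$, and $M$ is symmetric tridiagonal with diagonal entries $0.95$ and adjacent entries $0.01$. The operator norm of $Df-I$ is below $0.12$, so $f$ is an analytic diffeomorphism.

Theorem 4.3(a) applies with their Gaussian prior and $\varepsilon=1$. For the asymptotic results, take a prior as in Assumption 2.1 such that $\bar\Omega$ and $f(\bar\Omega)$ avoid the coordinate planes. Assumption 2.2 then holds.

**Proposition 5.1.** For $\varphi(x)=x$ and every $1\le t<T$, the matrix $H$ has rank $3$ in the disjoint convention and vanishes in the shared convention.

See Appendix A.7. The three designs compare as follows.

| Design | Small-noise behavior |
|---|---|
| Frozen filter plus backward correction | No leading-order improvement on filtering |
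| Both branches free, disjoint records | Efficient exactly when $r\ge3$ |
| Both branches free, $y_t$ shared | Efficient with a linear readout |

### 5.2. Worst-case models

**Proposition 5.2.** Let $\varphi(x)=x$, $T=3$ and $t=2$. In both conventions the following hold.

(a) For $n=2$, the limiting ratio of the best additive mean-squared error to the optimal mean-squared error can be arbitrarily large.

(b) For each $n\ge2$, there is a model with

$$
r_C\ge\frac{n^2(n-1)}{4n-6}>\frac{n^2}{4}.
$$

The proof is in Appendix A.8. Together with Theorem 4.2, this gives a worst case of $\Theta(n^2)$ smooth neurons with bounded weights, against at most $n$ ReLU neurons.

## 6. Conclusion

In the small-noise limit, the nonlinearity that a BRNN smoother needs in its readout is determined by the non-gradient part of the two-filter gain. Each neuron removes one eigenvalue of $H$ from the error, and larger recurrent states cannot replace a missing neuron. With bounded weights, smooth activations can need quadratically more neurons than ReLU. Apart from Theorem 4.3(a), the results concern a fixed horizon, a compactly supported prior, and models observable from each half of the record. Growing horizons and the corresponding counts at fixed noise remain open.

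## Appendix. Proofs of main results

By Assumption 2.1, the states, the observations and their $\varepsilon$-derivatives are bounded by polynomials in the Gaussian noises, uniformly in $x_0\in\bar\Omega_0$ and $\varepsilon\le1$. This supplies the domination used below.

### A.1. Proof of Lemma 2.1

An injective immersion on a compact set is an embedding near that set. A tubular neighborhood therefore gives a smooth map $\iota$ with $\iota\circ O_f=\mathrm{id}$ near $\bar\Omega$. Put $\Gamma=P_fDO_f^\top\Sigma_f^{-1}$, so that $\Gamma DO_f=I$. Define

$$
a(y)=\iota(y)+\Gamma(\iota(y))\big(y-O_f(\iota(y))\big),
$$

multiplied by a cutoff equal to one near $O_f(\bar\Omega)$. Then $a(O_f(x))=x$ and $Da(O_f(x))=\Gamma(x)$ near $\bar\Omega$.

The variable $a-x_t$ vanishes at $\varepsilon=0$. Its $\varepsilon$-derivative there is

$$
N_a=\Gamma(z)D_\nu\mathcal O_f(z,0)\nu_f, \tag{A.1}
$$

whose conditional covariance is $\Gamma\Sigma_f\Gamma^\top=P_f$. Dominated convergence gives the $L^q$ limits. The construction of $b$ is identical, and $z,\nu_f,\nu_b$ are independent. ∎

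### A.2. Proof of Lemma 4.1

**Step 1: the density $p_\varepsilon$ of $x_t$.** Write $z=\Theta(x_t,\varepsilon w)$, where $w=w_{1:t}$, each $\Theta(\cdot,\varepsilon w)$ is a diffeomorphism, and $\Theta(\cdot,0)=\mathrm{id}$. Given $w$, the density of $x_t$ is

$$
p_\varepsilon(x\mid w)=p(\Theta(x,\varepsilon w))\,|\det D_x\Theta(x,\varepsilon w)|. \tag{A.2}
$$

On $\Omega$, this is bounded by a polynomial in $|w|$ and converges locally uniformly to $p$. Hence $p_\varepsilon\to p$ locally uniformly on $\Omega$.

Also, $p_\varepsilon$ is bounded below on $\Omega$, uniformly in $\varepsilon$. Indeed, $p_\varepsilon(x)$ is the expectation of the $\mathcal N(f(x_{t-1}),\varepsilon^2Q)$ density at $x$. Consider the event that $|z-x|\le\varepsilon$ and $|w_s|\le1$ for all $s<t$. Its probability is at least $c\varepsilon^n$, because $\partial\Omega$ is smooth. On this event $|f(x_{t-1})-x|\le C\varepsilon$, so the Gaussian density is at least $c'\varepsilon^{-n}$.

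For $\zeta\in\mathcal H$, set

$$
\eta=\zeta(x_t)\,p(x_t)/p_\varepsilon(x_t),
$$

with $\eta=0$ if $x_t\notin\Omega$. The lower bound on $p_\varepsilon$ gives $\mathbb E|\eta|^2\le C\|\zeta\|^2$. For $\zeta\in C_c(\Omega)$, bounded convergence gives $\eta\to\zeta(z)$ in $L^2$. By density, this holds for every $\zeta\in\mathcal H$.

**Step 2: the van Trees variable.** Define

$$
L_s(V)=(V_s-Df(x_{s-1})V_{s-1})^\top Q^{-1}w_s-(Dh(x_s)V_s)^\top R^{-1}v_s.
$$

This is $-\varepsilon$ times the derivative of the log-density of $(x_s,y_s)$ given $x_{s-1}$, when the states move in the direction $V$ and the observations are fixed.

Take $\xi\in C_c^\infty(\Omega;\mathbb R^n)$. Let $V$ join the two minimizers in (3) for $x=z$ and $V_t=\xi(z)$. It is a smooth function of $x_0$, compactly supported in $\Omega_0$. Put

$$
W_\xi=\sum_{s=1}^TL_s(V)-\varepsilon\,\frac{\operatorname{div}(p_0V_0)}{p_0}(x_0).
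$$

If $\pi$ is the joint density of the states and observations, then $\pi W_\xi=-\varepsilon\operatorname{div}_{x_{0:T}}(\pi V)$. Integration by parts in the states gives

$$
\mathbb E[W_\xi(\psi(x_t)-\beta)]=\varepsilon\,\mathbb E[\xi(z)^\top\nabla\psi(x_t)] \tag{A.3}
$$

for bounded estimators $\beta$, and hence for square-integrable ones.

**Step 3: the circulation variable.** Let $\zeta$ be a circulation. Let $U=(U_t,\dots,U_T)$ minimize the second problem in (3) for $x=z$ and $U_t=\eta$. It is a function of $x_{0:t}$. Put

$$
Z_\zeta=\sum_{s=t+1}^TL_s(U).
$$

Each term is centered given $(x_{0:t},y_{1:t})$, and $\mathbb EZ_\zeta^2\le C\mathbb E|\eta|^2$.

Let $G$ have polynomial growth. The function $\bar G$ is a Gaussian convolution evaluated at $(f(x),h(x))$, so it is smooth. Fix $x_{0:t}$. In the integral defining $\bar G(x_t+\tau\eta)$, translate each future state $x_s$ by $\tau U_s$, and differentiate at $\tau=0$. Differentiation under the integral is valid because the scores have all moments, locally uniformly in $\tau$. In the shared convention the density of $y_t$ contributes a term proportional to $Dh(x_t)\eta$, which is zero. In both conventions we obtain

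$$
\mathbb E[Z_\zeta G(Y^+)\mid x_{0:t}]=-\varepsilon\,\eta^\top\nabla\bar G(x_t).
$$

Multiplying by $g(x_t)$ and taking expectations proves (ii).

For $g=1$, the right side of (ii) vanishes because $\nabla\bar G\in\mathcal G$. Bounded functions are dense in $L^2$, so (i) follows.

**Step 4: optimization.** By Step 1, $W_\xi+Z_\zeta$ converges in $L^2$ to the corresponding sum of scores along the noise-free orbit, with $\eta$ replaced by $\zeta(z)$. By (3) and linearity of the minimizers,

$$
\mathbb E(W_\xi+Z_\zeta)^2\to\int\big(|\xi|_{J_f}^2+|\xi+\zeta|_{J_b}^2\big)p.
$$

Apply $X^2\ge2XY-Y^2$ with $X=(\psi(x_t)-\beta^\varepsilon)/\varepsilon$ and $Y=W_\xi+Z_\zeta$. By (i), $\mathbb E[Z_\zeta\psi(x_t)]=0$. Under the hypothesis of (iii), Eq. (A.3) therefore gives

$$
\liminf\mathbb EX^2\ge\int\big(2\xi^\top\nabla\psi+2\zeta^\top\alpha-|\xi|_{J_f}^2-|\xi+\zeta|_{J_b}^2\big)p.
$$

Let $\xi$ tend to $P(\nabla\psi-J_b\zeta)$ in $L^2$. Since $J_b-J_bPJ_b=S^{-1}$, we get

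$$
\liminf\mathbb EX^2\ge e(\psi)-\int\big(2\zeta^\top(\gamma_\psi-\alpha)+\zeta^\top S^{-1}\zeta\big)p. \tag{A.4}
$$

For $\zeta=0$, no hypothesis on the estimators is needed, so $e(\psi)$ is a lower bound for all of them. By (4), it is attained by $\psi(a)+\gamma_\psi(a)^\top(b-a)$, with $\gamma_\psi$ extended smoothly. This proves the first assertion of the lemma.

Finally, choose the circulation $\zeta=-S\,\Pi(\gamma_\psi-\alpha)$. The right side of (A.4) becomes $e(\psi)+\|\Pi(\gamma_\psi-\alpha)\|^2$, and (2) gives (iii). ∎

### A.3. Proof of Lemma 4.2

Approximate $\gamma$ in $\mathcal H$ by $\sum_l d_l\mathbf 1_{C_l}$. Here the $C_l\subset\Omega$ are finitely many disjoint open cubes, and $0<|d_l|\le\sup|\gamma|+1$. Choose smooth functions $0\le\chi_l\le1$, positive exactly on $C_l$ and equal to one on all but a small fraction of it.

Let $\vartheta$ be smooth and $2\pi$-periodic, with $|\vartheta'|\le1$ and $\vartheta'=\operatorname{sign}\cos$ outside a small fraction of the period. Set

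$$
q(x)=\frac1\omega\sum_l\chi_l(x)\vartheta(\omega d_l^\top x),\qquad
\theta(x)=\frac1\omega\sum_l\chi_l(x)\cos(\omega d_l^\top x).
$$

For large $\omega$, both functions have Lipschitz constant at most $\sup|\gamma|+2$. On $C_l$,

$$
\nabla q=\chi_l\,\vartheta'(\omega d_l^\top x)\,d_l+O(1/\omega).
$$

Choose the step approximation and the exceptional fractions first, and then $\omega$. This makes $\alpha=\operatorname{sign}(\theta)\nabla q$ satisfy $\|\alpha-\gamma\|<\delta$.

Since $\sigma$ is Lipschitz and not affine, it has derivatives $s_+>s_-$ at two points $\tau_+,\tau_-$. Let $\tau(x)=\tau_+$ where $\theta(x)>0$, and $\tau(x)=\tau_-$ elsewhere. With $d=q(b)-q(a)$, define

$$
C=\frac{2\sigma(\tau(a)+d)-2\sigma(\tau(a))-(s_++s_-)d}{s_+-s_-}.
$$

This is a readout with one neuron, with $F_1=\tau(a)-q(a)$ and $G_1=q(b)$.

We have $|C|\le\mathrm{const}\,|d|$ and $d/\varepsilon\to\nabla q(z)^\top(N_b-N_a)$. If $\theta(z)\ne0$, then $\tau(a)=\tau(z)$ for small $\varepsilon$, so $C=\operatorname{sign}(\theta(z))\,d+o(|d|)$. If $z$ lies in no cube, then $\nabla q(z)=0$ and $C=o(\varepsilon)$. These cases cover almost every $z$. By dominated convergence, $C$ has gain $\alpha$.

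For ReLU, use instead $C=2\sigma(\theta(a)+d)-2\sigma(\theta(a))-d$. The same argument applies. Now $F_1=(\theta-q)\circ a$ and $G_1=q\circ b$ have Lipschitz bounds independent of $\delta$. ∎

### A.4. Proof of Theorem 4.1

By (2), (4) and Lemma 4.1, a correction with gain $\alpha$ satisfies

$$
\varepsilon^{-2}\mathbb E|\psi(a)+C^\varepsilon-\hat\psi_t|^2\to\|\alpha-\gamma_\psi\|^2. \tag{A.5}
$$

**Step 1: additive readouts.** The correction $u(b)-u(a)$ is additive and has gain $\nabla u$. In the shared convention,

$$
\rho(b)^\top(h(b)-y_t)-\rho(a)^\top(h(a)-y_t)
$$

is also additive, and it has gain $Dh^\top\rho$. Additive corrections thus approximate every gain in $\mathcal G$.

The squared $L^2$ distance from $c^\top\hat\varphi_t$ to the linear space of scalar additive readouts is a quadratic form $c^\top H_\varepsilon c$. By (A.5),

$$
\limsup\varepsilon^{-2}c^\top H_\varepsilon c\le\|\Pi\gamma_{c^\top\varphi}\|^2=c^\top Hc.
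$$

By Lemma 4.1(i), every additive family satisfies the hypothesis of Lemma 4.1(iii) with $\alpha=0$. This gives the matching lower bound. Polarization yields $\varepsilon^{-2}H_\varepsilon\to H$.

**Step 2: lower bound.** Let $r<k$, and let $\beta$ have the form (5). Choose orthonormal vectors $c_{r+1},\dots,c_k$ orthogonal to all the $\mu_j$. Each $c_i^\top\beta$ is additive, so

$$
\mathbb E|\beta-\hat\varphi_t|^2\ge\sum_{i>r}c_i^\top H_\varepsilon c_i.
$$

The right side is at least the sum of the $k-r$ smallest eigenvalues of $H_\varepsilon$. Step 1 gives the required lower limit.

**Step 3: upper bound.** Let $c_1,\dots,c_k$ be an orthonormal eigenbasis of $H$, in the order of the $\lambda_i$. Estimate each $\psi_i=c_i^\top\varphi$ separately. For $i\le r$, add to $\psi_i(a)$ the neuron of Lemma 4.2 with $\gamma=\gamma_{\psi_i}$. For $i>r$, use Step 1. Recombining the coordinates gives a readout (5), and

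$$
\limsup\varepsilon^{-2}\Delta_r\le k\delta^2+\sum_{i>r}\lambda_i.
$$

Let $\delta\to0$. ∎

### A.5. Proof of Theorem 4.2

For (a), necessity follows from Theorem 4.1. For sufficiency, use Step 3 above with the ReLU construction, and let $\delta$ decrease sufficiently slowly with $\varepsilon$. Lemma 4.2 keeps the weights bounded.

**Necessity in (b).** Consider an efficient family with bounded weights. Let $O(x)$ be the noise-free value of $Y^+$ when $x_t=x$. Put

$$
\Phi_j=F_j\circ O_f+G_j\circ O,\qquad g_j^\varepsilon=\sigma'\circ\Phi_j.
$$

The variable $d_j=F_j(Y^-)+G_j(Y^+)-\Phi_j(x_t)$ is $O(\varepsilon)$ in $L^4$. Since $\sigma''$ is bounded,

$$
\sigma(F_j+G_j)=\sigma(\Phi_j(x_t))+g_j^\varepsilon(x_t)d_j+O_{L^2}(\varepsilon^2).
$$

By Lemma 4.1(i)–(ii),

$$
\varepsilon^{-1}\mathbb E[Z_\zeta\,\sigma(F_j+G_j)]=-\int g_j^\varepsilon\,\zeta^\top\nabla\bar G_j\;p+O(\varepsilon).
$$

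On a ball containing $\bar\Omega$, the functions $g_j^\varepsilon$ and $\bar G_j-\bar G_j(0)$ are uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which they converge uniformly to $g_j$ and $q_j$, and the $\mu_j$ converge. Then $\nabla\bar G_j\to\nabla q_j$ weakly-$*$ in $L^\infty$. The subsequence does not depend on $\zeta$.

The $i$th component of the readout therefore satisfies the hypothesis of Lemma 4.1(iii) with $\alpha_i=\sum_j(\mu_j)_ig_j\nabla q_j$. Efficiency forces $\Pi(\gamma_i-\alpha_i)=0$, which is (6).

**Sufficiency in (b).** Assume (6), with $g_j,q_j$ extended to bounded Lipschitz functions on $\mathbb R^n$. Choose $\tau_0$ with $\sigma''(\tau_0)\ne0$. For a small fixed $\delta_0>0$, there are Lipschitz functions $\theta_j$ with $\sigma'(\theta_j)=\sigma'(\tau_0)+\delta_0g_j$.

Let $\tilde q_j$ be a mollification of $q_j$, and put $d=\tilde q_j(b)-\tilde q_j(a)$. The one-neuron correction

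$$
\delta_0^{-1}\big[\sigma(\theta_j(a)+d)-\sigma(\theta_j(a))-\sigma'(\tau_0)d\big]=g_j(a)d+O(d^2)
$$

has gain $g_j\nabla\tilde q_j$. Mollification does not increase Lipschitz constants, and $\nabla\tilde q_j\to\nabla q_j$ in $\mathcal H$. Additive corrections approximate the remainders in (6). Equation (A.5) and a diagonal choice now give an efficient family with bounded weights.

**Bounds on $r_C$.** Extend $\gamma_i$ smoothly to $\mathbb R^n$, and let $u_i$ be a primitive of its last component in the last coordinate. Then $\gamma_i-\nabla u_i$ is a combination, with smooth coefficients, of the gradients of the first $n-1$ coordinates. Hence $r_C\le k(n-1)$.

In the disjoint convention, taking the distributional curl of (6) gives

$$
(\operatorname{curl}\gamma_i)_{i=1}^k=\sum_{j=1}^r\mu_j\otimes(dg_j\wedge dq_j)\quad\text{a.e.} \tag{A.6}
$$

For $k=1$, the curl thus has rank at most $2r$ almost everywhere, and by continuity everywhere.

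Conversely, Darboux's theorem states that a closed two-form of constant rank $2r$ is locally $\sum_{j\le r}dg_j\wedge dq_j$ (Bryant et al., 1991). Then $\gamma_1-\sum_jg_j\nabla q_j$ is curl-free on a small ball, and so is a gradient there. ∎

### A.6. Proof of Theorem 4.3

Let $E_t=\varphi(x_t)-\hat\varphi_{t|t}$. Given $x_t$, it is independent of $y_{t+1:T}$.

**(a)** Gaussian convolution is injective on finite signed measures. So is push-forward by a continuous injection between Euclidean spaces. Hence the kernels from $x_t$ to $y_t$ and from $x_t$ to $y_{t+1}$ are both injective on finite signed measures.

The class (7) is closed in $L^2$. If the infimum is zero, then $G(y_{t+1:T})=\mathbb E[E_t\mid y_{1:T}]$ for some $G$. Put $\bar G(x_t)=\mathbb E[G\mid x_t]$. Conditioning on $y_t$ gives $\mathbb E[\bar G(x_t)\mid y_t]=0$. Injectivity of the first kernel gives $\bar G(x_t)=0$. Consequently,

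$$
\mathbb E|G|^2=\mathbb E[G^\top E_t]=\mathbb E[\bar G(x_t)^\top E_t]=0.
$$

It follows that $\mathbb E[E_t\mid y_{1:t+1}]=0$. For almost every $y_{1:t}$, the second kernel therefore annihilates the measure $(\varphi-\hat\varphi_{t|t})\pi_t$, where $\pi_t$ is the filtering law. This measure must be zero. Since $\pi_t$ has a positive density, $\varphi$ is constant, a contradiction.

**(b)** It suffices to treat a scalar component $\psi$. The argument of Appendix A.2, with $\zeta=0$ and the sums stopped at $t$, gives the lower bound $\int|\nabla\psi|_{P_f}^2p$ for the scaled filtering error. By (4), $\psi(a)$ attains this value, which equals $e(\psi)+\|\gamma_\psi\|^2$. This proves the assertion about the smoother. By orthogonality, it also gives $\hat\psi_{t|t}-\psi(a)=o(\varepsilon)$ in $L^2$.

By (A.1), we can therefore write

$$
\varepsilon^{-1}E_t=B(x_t)\nu_f+o_{L^2}(1)
$$

with $B$ bounded and continuous. The observation noises are independent of $x_t$. By (A.2),

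$$
\mathbb E[w\mid x_t=x]=\frac{\mathbb E[w\,p_\varepsilon(x\mid w)]}{p_\varepsilon(x)}\to0
$$

locally uniformly on $\Omega$. Thus $\mathbb E[\nu_f\mid x_t]\to0$ almost surely. It is bounded in $L^4$, so it also converges in $L^2$.

The largest improvement available in (7) is

$$
\mathbb E\big|\mathbb E[E_t\mid y_{t+1:T}]\big|^2\le\mathbb E\big|\mathbb E[E_t\mid x_t]\big|^2=o(\varepsilon^2).\qquad∎
$$

### A.7. Proof of Proposition 5.1

The shared case follows from Remark 4.1. In the disjoint case, suppose that $Hc=0$. Then $K^\top c$ is curl-free on $\Omega$. The function $\det(J_f+J_b)^2\operatorname{curl}(K^\top c)$ extends real-analytically to $\mathbb R^3$. Hence the curl vanishes wherever $J_f+J_b$ is invertible.

Put $x=u+N(1,1,1)^\top$, where $u$ is bounded and $N\to\infty$ through multiples of $2\pi$. Then $Df(x)=Df(u)=M-\kappa\operatorname{diag}(\sin u_i)$. By (3),

$$
0\preceq J_f(x)-Dh(x)^\top R^{-1}Dh(x)\preceq Q^{-1},
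$$

so $N^{-4}J_f\to18I$.

Taking $V_s=0$ for $s>t$ in (3) gives $J_b\preceq2Df(u)^2$. Keeping only the term $\ell_{t+1}$ gives a lower bound with the same limit, because every coordinate of $f(x)$ tends to infinity. Thus $N^4K(x)\to Df(u)^2/9$, locally uniformly in $u$.

A locally uniform limit of curl-free fields has zero distributional curl. For $\alpha=Df(u)^2c$ and $i\ne j$, direct differentiation therefore gives

$$
0=\partial_i\alpha_j-\partial_j\alpha_i=\kappa M_{ij}(c_j\cos u_j-c_i\cos u_i)
$$

for all $u$. Since $M_{12}$ and $M_{23}$ are nonzero, $c=0$. ∎

### A.8. Proof of Proposition 5.2

**Step 1: prescribing the covariances.** Let $\Omega$ be the unit ball, with $p$ uniform. We show that any smooth positive definite fields $P_f,P_b$ on $\bar\Omega$ come from a model.

Take $f(x)=x+d$ with $|d|=5$, and $R=I$. Choose a constant $Q\succ0$ with $Q\prec P_f$ and $Q\prec P_b$ on $\bar\Omega$. On a large torus, choose a smooth Riemannian metric $J$ such that

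$$
J(x-d)=(P_f(x)-Q)^{-1},\qquad J(x+d)=(P_b(x)-Q)^{-1},\qquad x\in\bar\Omega.
$$

Every compact smooth Riemannian manifold embeds smoothly and isometrically in some $\mathbb R^m$ (Nash, 1956). Lift such an embedding to $\mathbb R^n$. Multiply it by a cutoff equal to one near $\bar\Omega\pm d$ and zero near $\bar\Omega$, and call the result $h$.

Both assumptions hold. By (3), the two information matrices are $(Q+J(x\mp d)^{-1})^{-1}$, which are $P_f^{-1}$ and $P_b^{-1}$. Since $Dh=0$ on $\Omega$, the two conventions have the same $\mathcal G$.

**Step 2: proof of (a).** Let $E(x)$ be the orthogonal projection onto $(\cos x^{(1)},\sin x^{(1)})^\top$, where $x^{(1)}$ is the first coordinate. For $0<\delta<1/2$, prescribe

$$
P_f=\delta I+(1-2\delta)E,\qquad P_b=I-P_f.
$$

Then $S=I$, $K=P_f$ and $P=\delta(1-\delta)I$. The first row of $E$ has curl $\cos2x^{(1)}\not\equiv0$. Hence $\operatorname{tr}H=c_0(1-2\delta)^2$, with $c_0>0$ independent of $\delta$. The limiting error ratio is

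$$
1+\frac{c_0(1-2\delta)^2}{2\delta(1-\delta)},
$$

which tends to infinity as $\delta\to0$.

**Step 3: proof of (b).** At a given point, the curls of the rows of $K$ form an element of $\mathbb R^n\otimes\Lambda^2\mathbb R^n$. This space has dimension $d_n=n^2(n-1)/2$. Decomposable two-forms form a cone of dimension $2n-3$.

Let $r$ be the largest integer with $r(2n-3)<d_n$, and take $N>rn$. Consider all tuples

$$
\Big(\sum_{j=1}^r\mu_j\otimes\omega_{jl}\Big)_{l=1}^N,\qquad \mu_j\in\mathbb R^n,\quad \omega_{jl}\text{ decomposable}.
$$

They form a semialgebraic set $\mathcal X$ of dimension at most $rn+Nr(2n-3)<Nd_n$. Choose a tuple outside $\overline{\mathcal X}$, and choose distinct points $x^1,\dots,x^N\in\Omega$.

Let $K_0$ be diagonal, with distinct entries in $(0,1)$. Put

$$
K(x)=K_0+\sum_l\chi\big((x-x^l)/\tau\big)\Lambda_l(x-x^l).
$$

Here $\chi$ is a bump function equal to one near the origin, and $\Lambda_l$ is a linear matrix-valued map whose rows have the $l$th prescribed curl.

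For small $\tau$, the bumps are disjoint and $K$ is uniformly close to $K_0$. Thus $K=X\Xi X^{-1}$ with $X,\Xi$ smooth and $\Xi$ diagonal with entries in $(0,1)$. Apply Step 1 with $P_f=X\Xi X^\top$ and $P_b=X(I-\Xi)X^\top$. The resulting gain is $K$.

Suppose that $r_C\le r$. Then (A.6) holds almost everywhere. Approach each $x^l$ through points where it holds. By continuity of the curl, the prescribed tuple lies in $\overline{\mathcal X}$, a contradiction. Therefore $r_C\ge r+1\ge d_n/(2n-3)$. ∎

## References

Alberti, G. (1991). A Lusin type theorem for gradients. *Journal of Functional Analysis*, 100, 110–118.

Andrieu, V., Bernard, P., Brivadis, L., Praly, L., & Wolf, C. (2026). Provable state estimation with recurrent models. arXiv:2611.09217.

Arefin, M. R., Heidari, F., Rish, I., & Rabusseau, G. (2026). CP-MLPs: A tensor-rank theory of tied and untied MLP blocks. arXiv:2611.13647.

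Bishop, A. N., & Bonilla, E. V. (2022). Recurrent neural networks and universal approximation of Bayesian filters. arXiv:2211.00335.

Bryant, R. L., Chern, S. S., Gardner, R. B., Goldschmidt, H. L., & Griffiths, P. A. (1991). *Exterior differential systems*. Springer.

Chen, X., Tao, Y., Xu, W., & Yau, S. S.-T. (2023). Recurrent neural networks are universal approximators with stochastic inputs. *IEEE Transactions on Neural Networks and Learning Systems*, 34, 7992–8006.

Filom, K., Kording, K. P., & Farhoodi, R. (2020). PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859.

Fraser, D. C., & Potter, J. E. (1969). The optimum linear smoother as a combination of two optimum linear filters. *IEEE Transactions on Automatic Control*, 14, 387–390.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

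Gromov, M. (1986). *Partial differential relations*. Springer.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4, 251–257.

Li, B., & McCullagh, P. (1994). Potential functions and conservative estimating functions. *Annals of Statistics*, 22, 340–356.

Liu, Q., & Ihler, A. (2014). Distributed estimation, information loss and exponential families. *Advances in Neural Information Processing Systems*, 27.

Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 63, 20–63.

Ni, X., Revach, G., Shlezinger, N., van Sloun, R. J. G., & Eldar, Y. C. (2022). RTSNet: Deep learning aided Kalman smoothing. In *ICASSP 2022* (pp. 5902–5906).

Schuster, M., & Paliwal, K. K. (1997). Bidirectional recurrent neural networks. *IEEE Transactions on Signal Processing*, 45, 2673–2681.

Tao, Y., Kang, J., Chen, X., & Yau, S. S.-T. (2026). Universal approximation capacity of bidirectional recurrent neural networks with noisy sequential inputs. *Automatica*, available online 22 September 2026.
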